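# CLOSING TIMES OF A BOTTLENECK CONSTRAINT AND SECOND ORDER OPTIMALITY CONDITIONS FOR A WEAKLY SINGULAR INTEGRAL EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the times at which the two bounds of the bottleneck constraint $0\le u\le c+\gamma y$ meet. The state $y$ solves a Volterra equation with a completely monotone, weakly singular convolution kernel and an increasing nonlinearity. For analytic data and an initially open bottleneck, a sign rule for divided differences bounds the number of these closing times, uniformly over all admissible controls. Closing can produce Lagrange multipliers with Dirac masses and unbounded densities. We prove a second order sufficient condition for this situation, with a curvature term for closing times of arbitrary order. The condition is also necessary for quadratic growth if every closing time carries a Dirac mass and the control is not bang-bang before the first of them.

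**Keywords:** Optimal control, weakly singular integral equation, bottleneck constraints, nonregular mixed constraints, completely monotone kernel, second order optimality conditions

**AMS subject classification:** 49K21, 49K20, 45D05

# 1 Introduction

Our subject is the optimal control problem

$$(P)\begin{cases} \min & F(y,u)=\displaystyle\int_0^T f(t,y(t),u(t))\,dt\\ \text{subject to} & y(t)=y_0(t)+\displaystyle\int_0^t k(t-s)\,b(s,y(s),u(s))\,ds \qquad (1.1)\\ \text{and} & 0\le u(t)\le c(t)+\gamma(t)y(t)\quad\text{a.e. on }[0,T], \qquad (1.2)\end{cases}$$

with control $u\in L^\infty(0,T)$ and state $y\in C[0,T]$. Local optimality always refers to the $L^\infty$-norm.

Rösch and Tröltzsch [12] proved a second order sufficient condition for (P). They start from bounded Lagrange multipliers, which are the characteristic benefit of bottleneck constraints, cf. [3], [13]. However, their assumptions $c>0$, $\gamma\ge0$ do not keep the two bounds in (1.2) apart. We call $\tau$ a *closing time* of an admissible pair if $c(\tau)+\gamma(\tau)y(\tau)=0$. At such a time the pure state constraint $c+\gamma y\ge0$, which is hidden in (1.2), is active. How often can this happen, and what becomes of the second order theory?

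Under the assumptions (A1)–(A3) below, the answers are as follows.

1. The number of closing times is governed by the single function
$$g(t)=y_0(t)-y_*(t)+\int_0^t k(t-s)\,b(s,y_*(s),0)\,ds,\qquad y_*=-c/\gamma. \tag{1.3}$$
An interval on which $(-1)^jg^{(j)}>0$ contains at most $j$ closing times, counted with their orders. If $g$ is a polynomial of degree $n$, there are at most $n$ altogether. These bounds hold for every admissible control and depend on $k$ and $b$ only through $g$ (Theorem 1).

2. At a local minimum, multipliers exist unless all admissible controls agree up to its first closing time (Theorem 2). They consist of finitely many Dirac masses $\nu_i\delta_{t_i}$ and of densities which may grow like $(t_i-t)^{-\alpha}$. Bounded multipliers can fail to exist even for a strictly convex linear-quadratic problem.

3. Quadratic growth follows from a Legendre condition and the positivity, on the critical cone, of the Hessian of the Lagrangian plus a curvature term. The converse holds if all $\nu_i$ are positive and the control is not bang-bang before the first closing time (Theorem 3). The order of contact is unrestricted. All $\alpha\in(0,1)$ are covered, although for $\alpha\ge1/2$ the linearized control-to-state map is not continuous from $L^2$ to $C$.

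At a closing time, (1.2) is a nonregular mixed constraint. First order conditions for such constraints are known for ordinary differential equations, see Dmitruk/Osmolovskii [10] and Becerril/Cortez [2]. Curvature terms of the type used here go back to Kawasaki [11]. For pure state constraints with nondegenerate touch points, they appear in the no-gap conditions of Bonnans/Hermant [4] and, for integral equations with smooth kernels, of Bonnans/de la Vega/Dupuis [5]. Those arguments need a smooth constraint function near the touch point, while our states are in general only Hölder continuous. Sufficient conditions for parabolic problems with pure state constraints are given by Casas/Mateos/Rösch [9]. We know of no earlier count of closing times and of no second order theory for them.

The general scheme of our second order proofs is the usual one, see Bonnans/Shapiro [6]. The new tool is Lemma 3, a higher order version of the comparison principle in [12]. Its consequences are related to Sturm's theory of zeros for parabolic equations, see Angenent [1], and to Bucur's result [8] that Caputo-stationary functions can have arbitrary Taylor polynomials.

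We make the following assumptions.

(A1) The functions $f,b$ are measurable in $t$ and of class $C^2$ in $(y,u)$. On bounded sets, they and their derivatives up to order two are bounded and uniformly continuous in $(y,u)$, uniformly in $t$. Moreover, $0\le b_y\le L$, and $b_u$ has a positive lower bound on each bounded set.

(A2) The kernel is completely monotone, i.e. $(-1)^jk^{(j)}\ge0$ on $(0,\infty)$ for all $j\ge0$. For some $\alpha\in(0,1)$ and $C_k\ge1$ we have $C_k^{-1}r^{-\alpha}\le k(r)\le C_kr^{-\alpha}$ on $(0,T]$.

(A3) We have $y_0,c,\gamma\in C[0,T]$, $\gamma>0$, $g(0)>0$ and $g\in C^\infty(0,T]$. In addition,
$$\text{for each }\tau\in(0,T]\text{ there is }j\ge0\text{ with }(-1)^jg^{(j)}(\tau)>0. \tag{1.4}$$

The inequality $g(0)>0$ says that the bottleneck is open at $t=0$. Condition (1.4) then holds automatically if $g$ is real analytic on $(0,T]$, see Remark 1. Our class of kernels is smaller than that of [12], but it contains the Abel kernels and the kernel of the heat equation.

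We use $z=y-y_*$ as the state and $u/\gamma$ as the control, and we subtract $b(t,y_*(t),0)$ from $b$. This preserves (A1). Keeping the letters $u,b,f,F$, we obtain the normal form
$$z(t)=g(t)+\int_0^tk(t-s)\,b(s,z(s),u(s))\,ds,\qquad 0\le u\le z,\qquad b(t,0,0)=0. \tag{1.5}$$
The closing times are now the zeros of $z$.

# 2 Preliminary results

We put $k(r)=0$ for $r\le0$, $k_s(t)=k(t-s)$ and $(Kw)(t)=\int_0^tk(t-s)w(s)\,ds$. Functions are identified with multiplication operators, $\|\cdot\|_q$ is the norm of $L^q(0,T)$, $x^\pm=\max(\pm x,0)$, and $C$ is a generic constant.

By Bernstein's theorem, there is a measure $\Lambda\ge0$ on $[0,\infty)$ with
$$k(r)=\int e^{-\lambda r}\,d\Lambda(\lambda),\qquad r>0. \tag{2.1}$$
By (A2), $\Lambda$ has infinite mass and $\int(1+\lambda)^{-1}d\Lambda<\infty$. We fix an irrational $\beta\in(0,1-\alpha]$. From (2.1) we get $|k^{(j)}(r)|\le Cr^{-j}k(r/2)$, hence
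$$|k^{(j)}(r)|\le C_j\,r^{\beta-1-j},\qquad 0<r\le T. \tag{2.2}$$

Most of our work concerns the linear equation
$$x=\phi+K(ax),\qquad 0\le a\le M, \tag{2.3}$$
in which $a$ is merely measurable.

**Lemma 1** *For $\phi\in L^1(0,T)$, equation (2.3) has the unique solution $x=\phi+R_a(a\phi)$, where $R_a=(I-Ka)^{-1}K$. For $0\le a,\tilde a\le M$, the kernels satisfy*
$$k(t-s)\le R_a(t,s)\le Ck(t-s),\qquad |R_a(t,s)-R_{\tilde a}(t,s)|\le C\|a-\tilde a\|_\infty\,k(t-s).$$

**Proof:** We have $R_a=\sum_{n\ge0}(Ka)^nK$. By Euler's beta integral, the kernel of the $n$-th term lies between $0$ and $C^{n+1}k(t-s)/\Gamma((n+1)(1-\alpha))$. This gives convergence and the first estimate. The second follows by exchanging the factors $a$ for $\tilde a$ one at a time. □

Solutions of (2.3) need not be differentiable. At their zeros, however, they behave like smooth functions.

**Lemma 2** *Let $0<\rho<\tau\le T$, $n\ge1$ and $J_\rho=[\tau-\rho,\tau+\rho]\cap[0,T]$. Let $x$ solve (2.3), where $N=\|\phi\|_1+\|\phi\|_{C^{n+1}(J_\rho)}<\infty$. Then there are numbers $c_j$ with $|c_j|\le CN$ such that, for $\tau+\xi\in J_{\rho/4}$,*
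$$\Big|x(\tau+\xi)-\sum_{j<n}c_j\xi^j\Big|\le C|\xi|^\beta\sum_{j<n}|c_j\xi^j|+CN|\xi|^n. \tag{2.4}$$
*The constant $C$ is independent of $\phi$ and depends on $a$ only through $M$.*

**Proof: (i)** Write $r=|\xi|$. Suppose that $|w(s)|\le|s-\tau|^\theta$, where $\theta\ge0$ and $\theta+\beta\notin\mathbb N$. Then
$$\Big|(Kw)(\tau+\xi)-\sum_{j<\theta+\beta}\frac{\xi^j}{j!}\int_0^\tau k^{(j)}(\tau-s)w(s)\,ds\Big|\le Cr^{\theta+\beta}. \tag{2.5}$$
Indeed, by (2.2) the integrals converge absolutely, and the region $s>\tau-2r$ contributes at most $Cr^{\theta+\beta}$ to each term. For $s<\tau-2r$ we apply Taylor's formula to $k$. If $l$ is the first integer above $\theta+\beta$, the error is at most $Cr^l\int_{2r}^\infty s^{\theta+\beta-1-l}ds=Cr^{\theta+\beta}$.

**(ii)** Let $N=1$. By Lemma 1, $\|x\|_1\le C$, and $|x|\le C$ on $J_{\rho/2}$. On $J_{\rho/4}$ we therefore have $x=\tilde\phi+Kw$, with $w=ax\chi_{J_{\rho/2}}$ and $\|\tilde\phi\|_{C^{n+1}(J_{\rho/4})}\le C$.

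For a polynomial $P=\sum c_j\xi^j$ put $[P](r)=\sum|c_j|r^j$. We claim that, for each $\theta\in\{0,\beta,2\beta,\dots\}$ below $n+1$, there is $P$ of degree less than $\theta$, with coefficients bounded by $C$, such that
$$|x(\tau+\xi)-P(\xi)|\le C\big(r^\beta[P](r)+r^\theta\big). \tag{2.6}$$

For $\theta=0$ take $P=0$. Let (2.6) hold and $\theta+\beta<n+1$. Then $w$ is a sum of functions bounded by $C|c_j||s-\tau|^j$ and by $C|s-\tau|^\theta$, respectively. We apply (2.5) to each of them and Taylor's formula to $\tilde\phi$. This gives $\tilde P$ of degree less than $\theta+\beta$, with bounded coefficients, such that
$$|x(\tau+\xi)-\tilde P(\xi)|\le C\big(r^\beta[P](r)+r^{\theta+\beta}\big).$$
By the equivalence of norms on polynomials of bounded degree,
$$[P-\tilde P](r)\le C\max_{[-r,0]}|P-\tilde P|\le C\big(r^\beta[P](r)+r^\theta\big).$$
Hence $[P](r)\le C([\tilde P](r)+r^\theta)$ for small $r$, and trivially for the other $r$. So $\tilde P$ satisfies (2.6) with $\theta+\beta$. The first $\theta>n$ yields (2.4). □

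We say that $x$ has *order* $j$ and *leading term* $c_j\xi^j$ at $\tau$ if $x(\tau+\xi)=c_j\xi^j+o(|\xi|^j)$ with $c_j\ne0$. The order is infinite if $x(\tau+\xi)=O(|\xi|^n)$ for all $n$. The first nonzero coefficient in (2.4) gives the leading term. Thus $x$ has an order wherever $\phi$ is smooth, and zeros of finite order are isolated. Replacing $T$ by $\tau$, we obtain the same statements from the left.

If $x$ is bounded and has order at least $n$ at $\tau$, then (2.5) with $\theta=n$ shows
$$\phi^{(j)}(\tau)+\int_0^\tau k^{(j)}(\tau-s)a(s)x(s)\,ds=0,\qquad 0\le j<n. \tag{2.7}$$

# 3 The number of closing times

We denote by $\phi[\tau_0,\dots,\tau_j]$ the divided difference with possibly repeated nodes, see [7].

**Lemma 3** *(Sign rule) Let $x$ solve (2.3) with $\phi\in C[0,T]\cap C^\infty(0,T]$. Let $0<\tau_0\le\dots\le\tau_j$ be zeros of $x$, none repeated more often than its order, and let $l(s)$ be the number of nodes below $s$. If $(-1)^{l(s)}x(s)\ge0$ on $(0,\tau_j)$, then*
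$$(-1)^j\phi[\tau_0,\dots,\tau_j]\le0.$$

**Proof:** A divided difference is a linear combination of derivatives at the nodes, of orders below their multiplicities. So (2.7) gives
$$\phi[\tau_0,\dots,\tau_j]+\int_0^{\tau_j}k_s[\tau_0,\dots,\tau_j]\,a(s)x(s)\,ds=0.$$
Let $s<\tau_j$ be different from the nodes, and let $l=l(s)$. Write $k_s(t)=\psi(t)\prod_{i<l}(t-\tau_i)$, with $\psi(t)=0$ for $t<s$. Leibniz' rule and the mean value theorem for divided differences give
$$k_s[\tau_0,\dots,\tau_j]=\psi[\tau_l,\dots,\tau_j]=\frac{\psi^{(j-l)}(t')}{(j-l)!}\qquad\text{for some }t'>s.$$
On $(s,\infty)$, the function $\psi(t)=k(t-s)\prod_{i<l}(t-\tau_i)^{-1}$ is a product of completely monotone functions, hence completely monotone. Therefore $(-1)^{j-l}k_s[\tau_0,\dots,\tau_j]\ge0$, and $(-1)^j$ times the integrand is nonnegative. □

**Lemma 4** *Let $x$ solve (2.3).*

*(a) If $\phi\ne0$ is a polynomial of degree $n$, then $x$ has at most $n$ zeros in $(0,T]$, counted with their orders.*

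*(b) If $\phi$ is the Laplace transform of a finite signed measure on $[0,\infty)$ and $\phi(0)\ne0$, then $x$ has only finitely many zeros.*

**Proof:** After a change of sign, $\phi>0$ on some interval $(0,\varepsilon)$. There $x\ge\phi>0$ by Lemma 1. List the zeros in $(0,T]$ from the left as $\tau_0\le\tau_1\le\dots$, each repeated according to its order. A zero of infinite order is repeated forever.

A zero of finite order is a sign change exactly if its order is odd. So Lemma 3 applies to every initial segment of the list. By Newton's formula, the Hermite interpolants of $\phi$ satisfy
$$(\Pi_j\phi)(t)=\sum_{i=0}^j\phi[\tau_0,\dots,\tau_i]\prod_{l<i}(t-\tau_l)\le0\qquad\text{on }[0,\tau_0]. \tag{3.1}$$

In case (a), a list with $n+1$ entries would give $\phi=\Pi_n\phi\le0$ near $0$, which is false.

In case (b), suppose that the list is infinite. For the function $e^{-\lambda t}$, all terms of Newton's sum are nonnegative at $t=0$, and the interpolation error there lies between $0$ and $(\lambda T)^{j+1}/(j+1)!$. Hence $(\Pi_je^{-\lambda\cdot})(0)$ belongs to $[0,1]$ and tends to $1$. Dominated convergence gives $(\Pi_j\phi)(0)\to\phi(0)>0$, contrary to (3.1). □

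**Theorem 1** *Assume (A1)–(A3). Let $(z,u)$ be any admissible pair, and count its closing times with their orders.*

*(a) An interval $J\subset(0,T]$ on which $(-1)^jg^{(j)}>0$ contains at most $j$ closing times.*

*(b) The total number of closing times has a finite bound depending only on $g$.*

*(c) If $g$ is a polynomial of degree $n$, there are at most $n$ closing times.*

**Proof:** By (A1) and (1.5), $0\le b(t,z,u)\le C(z+u)\le2Cz$. Hence $z$ solves (2.3) with $\phi=g$ and some bounded $a\ge0$. Since $z\ge0$, its zeros in $(0,T)$ have even or infinite order.

If (a) fails, we choose finitely many closing times in $J$ of total order greater than $j$. We list them increasingly, repeated according to their orders, and stop after $j+1$ entries. Then $l(s)$ is even for $s<\tau_j$. Lemma 3 gives $(-1)^jg[\tau_0,\dots,\tau_j]\le0$, so $(-1)^jg^{(j)}\le0$ somewhere in $J$. This is a contradiction.

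Near $0$ we have $z\ge g>0$. By (1.4), finitely many intervals as in (a) cover the rest of $[0,T]$, which proves (b). Part (c) is Lemma 4(a). □

**Remark 1** *If $g$ is analytic on $(0,T]$ and $g(0)>0$, then (1.4) holds. Otherwise, for some $\tau$, the Taylor series of $\xi\mapsto-g(\tau-\xi)$ has nonnegative coefficients. By Pringsheim's theorem, such a series is singular at its radius of convergence, so this radius is at least $\tau$. Hence $g\le0$ on $(0,\tau]$, contrary to $g(0)>0$.*

**Remark 2** *The bound in (c) is attained for $b=u$, $u=0$, $g=\prod(t-t_i)^2$. Complete monotonicity cannot be dropped from (a). Indeed, let $(-1)^jk^{(j)}(r_0)<0$ for some $r_0<T$, and let $b=u$. Take a narrow smooth bump $u\ge0$ at a small time $s_0>0$, and a smooth $z\ge u$ with $z(0)>0$ that vanishes near $s_0+r_0$. Then $g=z-Ku$ satisfies $(-1)^jg^{(j)}>0$ on a whole interval of closing times.*

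We need one more consequence of Lemma 4. Fix $a$ and $\tau\in(0,T]$. Let $X_\rho(\tau)$ be the Banach space of all $\phi\in L^1(0,T)$ that are of class $C^4$ on $[\tau-\rho,\tau]$, and let $X(\tau)$ be the union of these spaces over $0<\rho<\tau$.

We apply Lemma 2 from the left, with $n=3$. For $j\le2$, consider those $\phi$ for which $x(\tau+\xi)=O(|\xi|^j)$. On this subspace, $\lim_{\xi\uparrow0}x(\tau+\xi)/\xi^j$ is a linear functional, bounded in the norm of each $X_\rho(\tau)$. If it vanishes, then $x(\tau+\xi)=O(|\xi|^{j+1})$.

Counting dimensions, we find a polynomial $P_j\ne0$ of degree at most $j$ whose solution has order at least $j$ at $\tau$. By Lemma 4(a) the order is exactly $j$, and we normalize the leading term to $\xi^j$. Consequently, there are unique linear functionals $\ell^\tau_0,\ell^\tau_1,\ell^\tau_2$ on $X(\tau)$ such that the solution for $\phi-\sum_j\ell_j^\tau(\phi)P_j$ is $O(|\xi|^3)$ as $\xi\uparrow0$.

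These functionals are linearly independent and bounded on each $X_\rho(\tau)$. We have $\ell_0^\tau(\phi)=x(\tau)$, and the first nonzero $\ell_j^\tau(\phi)$ is the coefficient of the leading term of $x$.

**Lemma 5** *Let $0<t_1<\dots<t_m\le T$. Let $A\subset(0,t_1)$ have positive measure, with $\sup A<t_1$. Then $h\mapsto(\ell_j^{t_i}(Kh))_{i\le m,\,j\le2}$ maps $L^\infty(A)$ onto $\mathbb R^{3m}$.*

**Proof: (i)** Let $\ell\ne0$ be a combination of $\ell_0^\tau,\ell_1^\tau,\ell_2^\tau$. The function $q(s)=\ell(k_s)$ is continuous on $[0,\tau)$. If $h\in L^1(0,T)$ vanishes on a left neighbourhood of $\tau$, then
$$\ell(Kh)=\int_0^\tau qh\,dt,\qquad \ell(h)=\ell(K(ah))=\int_0^\tau qah\,dt. \tag{3.2}$$
The first identity follows from $Kh=\int h(s)k_s\,ds$. The second holds because $h$ itself solves (2.3) for $\phi=h-K(ah)$.

We show that $q$ is unbounded near $\tau$. Otherwise $D(\phi)=\ell(\phi)-\int_0^\tau qa\phi\,dt$ is bounded on each $X_\rho(\tau)$ and annihilates all functions vanishing near $\tau$. Hence $D(\phi)=\sum_{j\le4}D_j\phi^{(j)}(\tau)$. Inserting $\phi=k_s$ gives
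$$q(s)-\int_s^\tau k(t-s)a(t)q(t)\,dt=\int\sum_{j\le4}D_j(-\lambda)^j\,e^{-\lambda(\tau-s)}\,d\Lambda(\lambda).$$
The left side is bounded. Since $\Lambda$ is locally finite and has infinite mass, the right side is unbounded as $s\uparrow\tau$ unless all $D_j$ vanish. So $D=0$, and $q$ solves a homogeneous Volterra equation. Thus $q=0$ and $\ell=0$, a contradiction.

**(ii)** Suppose that the map is not onto. Then a nontrivial combination $\ell$ of the $\ell_j^{t_i}$ annihilates $Kh$ for all $h\in L^\infty(A)$. Let $\tau$ be the smallest $t_i$ occurring in $\ell$. By (i), $q(s)=\ell(k_s)$ is continuous on $[0,\tau)$, unbounded near $\tau$, and zero a.e. on $A$. Choose $s_0\in(\sup A,\tau)$ with $q(s_0)\ne0$.

Put $e_\lambda(t)=e^{-\lambda(t-s_0)}\chi_{(s_0,T]}(t)$, so that $|\ell(e_\lambda)|\le C/(1+\lambda)$. For $s\le s_0$, we split $k_s$ at $s_0$ and apply (3.2) to the first part and (2.1) to the second:
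$$q(s)=\int_s^{s_0}k(t-s)a(t)q(t)\,dt+\int e^{-\lambda(s_0-s)}\,\ell(e_\lambda)\,d\Lambda(\lambda).$$
Hence Lemma 4(b) applies to $x(t)=q(s_0-t)$ on $[0,s_0]$. So $q$ has only finitely many zeros there, a contradiction. □

# 4 Optimality system and auxiliary estimates

From now on, $(\bar z,\bar u)$ is an admissible pair with closing times $t_1<\dots<t_m$, $m\ge0$. Derivatives without arguments are evaluated along this pair. We define, almost everywhere,
$$\bar v=\bar u/\bar z\in[0,1],\qquad a=b_z+\bar vb_u,\qquad G=R_ab_u.$$
For any solution $(z,u)$ of the state equation, put
$$\delta z=z-\bar z,\qquad\delta u=u-\bar u,\qquad e=u-\bar vz=\delta u-\bar v\,\delta z.$$
The mean value theorem gives bounded functions $\tilde a\ge0$ and $\tilde b>0$ such that
$$\delta z=\tilde Ge,\qquad\tilde G=R_{\tilde a}\tilde b. \tag{4.1}$$

For $\nu\in\mathbb R^m$, the adjoint state is the solution $p\in L^1(0,T)$ of
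$$p=K^*(f_z+\bar vf_u+ap)-\sum_i\nu_i\,k(t_i-\cdot). \tag{4.2}$$
Explicitly, $p=R_a^*(f_z+\bar vf_u)-\sum_i\nu_iR_a(t_i,\cdot)$. We set $H(t,z,u)=f(t,z,u)+p(t)b(t,z,u)$ and
$$\sigma=H_u=f_u+G^*(f_z+\bar vf_u)-\sum_i\nu_i\,G(t_i,\cdot). \tag{4.3}$$
The first order system reads
$$(FON)\qquad\nu_i\ge0,\qquad\sigma\ge0\ \text{ a.e. where }\bar u<\bar z,\qquad\sigma\le0\ \text{ a.e. where }\bar u>0.$$

Under (FON), the multipliers of the lower and the upper bound are
$$\mu_1=\sigma^+dt+\sum_i\nu_i\delta_{t_i},\qquad\mu_2=\sigma^-dt+\sum_i\nu_i\delta_{t_i},$$
and (4.2) becomes $p=K^*(H_z-\mu_2)$. The system with bounded multipliers in [12] corresponds to $\nu=0$.

**Theorem 2** *Assume (A1)–(A3), and let $\bar u$ be locally optimal. If $m=0$, or if $\bar u<\bar z$ on a subset of $(0,t_1)$ of positive measure, then (FON) holds for some $\nu$. In the remaining case, every admissible control coincides with $\bar u$ on $(0,t_1)$.*

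**Proof:** By the implicit function theorem, the state equation with $u=vz$ defines a $C^1$-map $v\mapsto z(v)\in C[0,T]$ near $\bar v\in L^\infty(0,T)$. Its derivative is $z'(\bar v)w=G(\bar zw)$. The function $\bar v$ locally minimizes $\hat F(v)=F(z(v),vz(v))$ subject to $0\le v\le1$ and $z(v)\ge0$.

In the first case, $\bar z+z'(\bar v)(1-\bar v)=\bar z+G(\bar z-\bar u)$ is positive on $[0,T]$. Under this linearized Slater condition, the multiplier rule of [14] provides a measure $\nu\ge0$, supported in $\{\bar z=0\}$, such that
$$\hat F'(\bar v)(v-\bar v)\ge\int z'(\bar v)(v-\bar v)\,d\nu\qquad\text{whenever }0\le v\le1.$$
By (4.3), this means $\int\sigma\bar z(v-\bar v)\,dt\ge0$, and (FON) follows.

In the remaining case, $\bar v=1$ on $(0,t_1)$, so every admissible pair has $e\le0$ there. Since $0\le z(t_1)=(\tilde Ge)(t_1)$, we get $e=0$ on $(0,t_1)$. Hence $\delta z=\delta u=0$ there. □

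Assume now (FON). For admissible pairs we then have $\sigma e\ge0$ and $|e|\le z$. We introduce the weight
$$\omega(t)=1+\sum_{\nu_i>0}k(t_i-t)$$
and the space $L^2_\omega$ with $\|h\|_\omega^2=\int\omega h^2dt$. The Hessian $H''$ with respect to $(z,u)$ satisfies $|H''|+|\sigma|\le C\omega$.

**Lemma 6** *(a) We have $K^*\omega\le C\omega$. In $L^2_\omega$, $K$ is bounded and $G$ is compact.*

*(b) For each $\kappa>0$ there is $\rho>0$ such that the intervals $U_i=(t_i-\rho,t_i)$ with $\nu_i>0$ are disjoint and*
$$-(1+\kappa)\sigma\ge\nu_iG(t_i,\cdot)\ge\omega/C\qquad\text{a.e. on }U_i. \tag{4.4}$$
*In particular, $\bar u=\bar z$ on their union $U$. Outside $U$, the weight $\omega$ is bounded.*

**Proof:** The first estimate follows from $\int_s^{t_i}(t-s)^{-\alpha}(t_i-t)^{-\alpha}dt=C(t_i-s)^{1-2\alpha}$. Since $(Kh)^2\le CK(h^2)$, we obtain $\|Kh\|_\omega^2\le C\int(K^*\omega)h^2dt\le C\|h\|_\omega^2$.

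In the same way, the part of $G$ with $t-s<r$ has norm at most $Cr^{(1-\alpha)/2}$. The other part has a bounded kernel and is a Hilbert–Schmidt operator, because $\omega\in L^1(0,T)$ and $\omega\ge1$. This proves (a).

On a left neighbourhood of $t_i$, the function $\sigma+\nu_iG(t_i,\cdot)$ is bounded, while $G(t_i,s)\ge k(t_i-s)/C\to\infty$. This proves (b). □

**Lemma 7** *Let $(z,u)$ solve the state equation, with $\varepsilon=\|\delta u\|_\infty\le1$. Then $\|e\|_\infty\le C\varepsilon$ and*
$$|\tilde G(t,s)-G(t,s)|\le C\varepsilon\,G(t,s),\qquad C^{-1}\|e\|_\omega\le\|\delta u\|_\omega\le C\|e\|_\omega. \tag{4.5}$$
*Moreover,*
$$F(z,u)-F(\bar z,\bar u)=\sum_i\nu_iz(t_i)+\int_0^T\sigma e\,dt+\frac12\int_0^TH''[\delta z,\delta u]^2dt+\mathcal R, \tag{4.6}$$
*where $|\mathcal R|\le\eta(\varepsilon)\|e\|_\omega^2$ for an increasing function $\eta$ with $\eta(0+)=0$.*

**Proof:** By (A1) and Lemma 1, $|\delta z|\le CK|\delta u|\le C\varepsilon$. Hence $\|\tilde a-a\|_\infty+\|\tilde b-b_u\|_\infty\le C\varepsilon$, and Lemma 1 gives the kernel estimate. In particular, $|\delta z|\le CK|e|$. The equivalence of the norms now follows from Lemma 6(a).

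Let $\delta b=b(\cdot,z,u)-b(\cdot,\bar z,\bar u)$, so that $K\delta b=\delta z$. By (4.2),
$$\int p\,\delta b\,dt=\int(H_z+\bar v\sigma)\,\delta z\,dt-\sum_i\nu_iz(t_i).$$
With the analogous notation $\delta H$, this yields
$$F(z,u)-F(\bar z,\bar u)=\sum_i\nu_iz(t_i)+\int\sigma e\,dt+\int(\delta H-H_z\delta z-H_u\delta u)\,dt.$$
Taylor's formula and $|p|\le C\omega$ give (4.6). □

# 5 Second order optimality conditions

We describe directions by the variation $h$ of $e$. The associated variations of the state and the control are $Gh$ and $h+\bar vGh$.

**Definition 1** *The critical cone $\mathcal C$ consists of all $h\in L^2(0,T)$ such that*

*(a) $\sigma h=0$, $h\ge0$ where $\bar u=0$, and $h\le0$ where $\bar u=\bar z$,*

*(b) $(Gh)(t_i)=0$ whenever $\nu_i>0$.*

By (a) and (4.4), $h$ vanishes on $U$. So (b) is meaningful, and Lemma 2 applies to $Gh$ from the left at each $t_i$ with $\nu_i>0$.

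**Definition 2** *Let $\nu_i>0$. Put $d_i=2$ if $t_i<T$, and $d_i=1$ if $t_i=T$. Let $\pi_i(\xi)$ be the left leading term of $Gh$ at $t_i$ if $Gh$ has left order at most $d_i$ there, and let $\pi_i=0$ otherwise. We set*
$$\Theta_i(h)=\limsup_{t\to t_i,\ t\in[0,T]\setminus\{t_i\}}\frac{(\pi_i(t-t_i)^-)^2}{2\bar z(t)}\in[0,\infty], \tag{5.1}$$
$$Q(h)=\int_0^TH''[Gh,h+\bar vGh]^2\,dt+\sum_{\nu_i>0}\nu_i\Theta_i(h). \tag{5.2}$$

If $t_i<T$ and $\bar z$ has the leading term $\bar c\,\xi^2$, then $\Theta_i(h)=(Gh)'(t_i)^2/(2\bar c)$, with the left derivative. This term accounts for the displacement of the closing time. It is an effect of memory, since for $k\equiv1$ interior closing times could only lie at the zeros of $g'$.

The condition (SSC) has two parts. First, there are $\delta,\varepsilon_0>0$ with
$$H_{uu}+\frac{2|\sigma|}{\min(\varepsilon_0,\bar z)}\ge\delta\qquad\text{a.e. on }(0,T). \tag{5.3}$$
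Second,
$$Q(h)>0\qquad\text{for all }h\in\mathcal C\setminus\{0\}. \tag{5.4}$$
Since $|H_{uu}|\le C(1+|\sigma|)$, (5.3) holds in particular if $H_{uu}\ge\delta$ wherever $|\sigma|\le\delta$.

**Theorem 3** *Assume (A1)–(A3), and let $(\bar z,\bar u,\nu)$ satisfy (FON).*

*(a) If (SSC) holds, there are $\delta_s,\varepsilon>0$ such that*
$$F(z,u)-F(\bar z,\bar u)\ge\delta_s\|u-\bar u\|_2^2 \tag{5.5}$$
*for all admissible pairs with $\|u-\bar u\|_\infty<\varepsilon$. This remains true with the stronger norm $\|\cdot\|_\omega$ on the right.*

*(b) Suppose that $m=0$, or that all $\nu_i$ are positive and $0<\bar u<\bar z$ on a subset of $(0,t_1)$ of positive measure. Then local optimality of $\bar u$ implies $Q\ge0$ on $\mathcal C$, and (5.5) implies (SSC).*

For part (a), the main point is that the first order terms in (4.6) dominate the curvature terms. We fix $\kappa$ and $\rho$ as in Lemma 6(b).

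**Lemma 8** *Let $(z_n,u_n)$ be admissible, $u_n\ne\bar u$, and $u_n\to\bar u$ in $L^\infty(0,T)$. Put $\epsilon_n=\|e_n\|_\omega$, and let $h_n=e_n/\epsilon_n\rightharpoonup h$ in $L^2_\omega$. Suppose that $\nu_i>0$ and*
$$S_{in}:=\nu_iz_n(t_i)+\int_{U_i}\sigma e_n\,dt\le C\epsilon_n^2.$$
*Then $h=0$ on $U_i$, $(Gh)(t_i)=0$, and $\liminf2S_{in}/\epsilon_n^2\ge\nu_i\Theta_i(h)/(1+\kappa)$.*

**Proof:** We pass to a subsequence realizing the lower limit. Since $\int_{U_i}|\sigma||h_n|\,dt\to0$, we have $h=0$ on $U_i$.

Write $\tau=t_i$, let $G_n$ be the operator in (4.1), and put $x_n=G_n(e_n\chi_{(0,\tau-\rho)})$. Because $e_n\le0$ on $U_i$,
$$x_n(\tau)=z_n(\tau)+\int_{U_i}G_n(\tau,s)|e_n(s)|\,ds.$$
By (4.4) and (4.5),
$$0\le\nu_ix_n(\tau)\le(1+\kappa)(1+o(1))\,S_{in}. \tag{5.6}$$

For $t\le\tau$ we have $0\le z_n(t)\le(\bar z+x_n)(t)$. For $\tau\le t\le\tau+r$, the inequality $|e_n|\le z_n$ gives
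$$0\le z_n(t)\le(\bar z+x_n)(t)+Cr^\beta\max_{[\tau,\tau+r]}z_n.$$
For small $r$, the last maximum is therefore at most twice that of $\bar z+x_n$. On both sides of $\tau$ we conclude that, for small $|\xi|$,
$$(\bar z+x_n)(\tau+\xi)\ge-C|\xi|^\beta\max_{0\le\theta\le1}(\bar z+x_n)(\tau+\theta\xi). \tag{5.7}$$

Lemma 2 gives an expansion (2.4) of $x_n$ with cubic remainder, $N\le C\epsilon_n$, and coefficients $c_{0n}=x_n(\tau)$, $c_{1n}$, $c_{2n}$. We may assume that $c_{jn}/\epsilon_n\to c_j$. By (5.6), $c_0=0$. Since $x_n/\epsilon_n\to Gh$ pointwise on $(\tau-\rho,\tau]$, the function $Gh$ satisfies (2.4) from the left with the coefficients $0,c_1,c_2$. In particular, $(Gh)(\tau)=0$.

It remains to treat the case $\Theta_i(h)>0$. Then $\pi_i=c_j\xi^j\ne0$ with $j\in\{1,2\}$. The limit $\bar c=\lim\bar z(\tau+\xi)/\xi^{2j}$ is finite, and $\Theta_i(h)=c_j^2/(2\bar c)$, where $\bar c=0$ is allowed.

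Fix $s>0$ and put $\xi_n=\pm s\epsilon_n^{1/j}$. If $j=1$, we choose the sign with $c_1\xi_n<0$. This is compatible with $\tau+\xi_n\le T$, because $\Theta_i(h)>0$. If $j=2$, then $\tau<T$ and $c_2<0$, and we choose the sign with $c_{1n}\xi_n\le0$. In both cases, the linear term in (2.4) together with its error term is nonpositive for large $n$. We obtain, uniformly in $\theta\in[0,1]$,
$$(\bar z+x_n)(\tau+\theta\xi_n)\le x_n(\tau)+\epsilon_n^2\big(\bar c(\theta s)^{2j}-|c_j|(\theta s)^j+o(1)\big).$$
Thus the right side of (5.7) at $\xi=\xi_n$ is $o(\epsilon_n^2)$, and
$$\liminf x_n(\tau)/\epsilon_n^2\ge|c_j|s^j-\bar c\,s^{2j}.$$
The supremum over $s>0$ equals $\Theta_i(h)/2$. Now (5.6) gives the assertion. □

**Proof of Theorem 3(a):** Suppose that growth in the norm $\|\cdot\|_\omega$ fails. By (4.5), there are admissible pairs with $u_n\ne\bar u$, $u_n\to\bar u$ in $L^\infty(0,T)$ and
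$$F(z_n,u_n)-F(\bar z,\bar u)\le o(\epsilon_n^2),\qquad\epsilon_n=\|e_n\|_\omega.$$
We may assume $h_n=e_n/\epsilon_n\rightharpoonup h$ in $L^2_\omega$. By Lemma 6(a) and (4.5), $\delta z_n/\epsilon_n\to\zeta:=Gh$ strongly in $L^2_\omega$.

Formula (4.6) shows that $\sum_i\nu_iz_n(t_i)+\int\sigma e_n\,dt\le C\epsilon_n^2$. Hence $\int\sigma h\,dt=0$. The sign conditions of Definition 1 pass to the weak limit, so $\sigma h=0$. With Lemma 8 we get $h\in\mathcal C$. Moreover, (4.4) gives
$$\int_U\omega h_n^2\,dt\le C\|e_n\|_\infty\,\epsilon_n^{-2}\int_U\sigma e_n\,dt\to0. \tag{5.8}$$

Let $\hat h_n=\max(-\bar z,\min(\bar z,e_n))/\epsilon_n$. From $|e_n|\le\bar z+|\delta z_n|$ we infer
$$|h_n-\hat h_n|\le\frac{|\delta z_n|}{\epsilon_n}\,\chi_{\{\bar z\le\|e_n\|_\infty\}}.$$
The right side tends to $0$ in $L^2_\omega$, since $\bar z>0$ almost everywhere. For large $n$ we also have $\sigma e_n\ge\epsilon_n^2|\sigma|\hat h_n^2/\min(\varepsilon_0,\bar z)$.

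Denote the left side of (5.3) by $W$, and write
$$H''[\zeta,h+\bar v\zeta]^2=H_{uu}h^2+\zeta(B_1\zeta+B_2h),\qquad|B_1|+|B_2|\le C\omega.$$
We multiply (4.6) by $2/\epsilon_n^2$ and pass to the limit, using Lemma 8 and (5.8):
$$0\ge\frac1{1+\kappa}\sum_{\nu_i>0}\nu_i\Theta_i(h)+\int_0^T\zeta(B_1\zeta+B_2h)\,dt+\liminf\int_{(0,T)\setminus U}W\hat h_n^2\,dt. \tag{5.9}$$

Since $W\ge0$, the last integral is weakly lower semicontinuous. As $\sigma h=0$, its lower limit is at least $\int_0^TH_{uu}h^2dt$. Letting $\kappa\to0$, we find $Q(h)\le0$, and (5.4) gives $h=0$.

Now fix $\kappa$. By (5.9) and $W\ge\delta$, $h_n\to0$ in $L^2((0,T)\setminus U)$. Together with (5.8), this contradicts $\|h_n\|_\omega=1$. □

For part (b), we choose a set $A\subset(0,t_1)$ of positive measure on which $\bar u$ and $\bar z-\bar u$ have a positive lower bound. Then $\sup A<t_1$ and $\sigma=0$ on $A$. Put $L_{ij}(h)=\ell_j^{t_i}(K(b_uh))$, so that $L_{i0}(h)=(Gh)(t_i)$.

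By Lemma 5, the $3m$ values $L_{ij}(h)$ can be prescribed by means of $h\in L^\infty(A)$. In particular, there is an $m$-dimensional space $\Psi\subset L^\infty(A)$ on which $\psi\mapsto((G\psi)(t_i))_i$ is bijective. If $m=0$, we take $A=\emptyset$ and $\Psi=\{0\}$.

**Lemma 9** *Under the assumptions of Theorem 3(b), let $(w,r)\in L^\infty(0,T)\times\mathbb R^m$ be small. Then there are $z\in C[0,T]$ near $\bar z$ and $\psi\in\Psi$ near $0$ such that $u=\bar vz+w+\psi$ has the state $z$, and $z(t_i)=r_i$. They are $C^2$-functions of $(w,r)$, and*
$$\|\psi\|_\infty\le C\Big(|r|+\int_0^T\omega|w|\,dt\Big).$$

**Proof:** At $(\bar z,0)$, the derivative of these equations with respect to $(z,\psi)$ is
$$(\zeta,\psi)\mapsto\big(\zeta-K(a\zeta+b_u\psi),\ (\zeta(t_i))_i\big).$$
It is bijective by the choice of $\Psi$, so the implicit function theorem applies. The estimate follows from $r_i=(\tilde G(w+\psi))(t_i)$ and (4.5). □

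**Proof of Theorem 3(b): (i)** Let (5.5) hold with some $\delta_s\ge0$. We show that
$$Q(h)\ge2\delta_s\|h+\bar vGh\|_2^2\qquad\text{for all }h\in\mathcal C. \tag{5.10}$$
Since $I+\bar vG$ is injective, this proves both assertions on $Q$. We may assume that all $\Theta_i(h)$ are finite.

Let $E_n$ be the set where $|h|\le n$, $\bar z\ge1/n$ and $\bar v\in\{0,1\}\cup[1/n,1-1/n]$. Since $h$ vanishes on $U$, we have $L_{ij}(h\chi_{E_n})\to L_{ij}(h)$. By Lemma 5, there are $\psi_n\to0$ in $L^\infty(A)$ such that $h_n=h\chi_{E_n}+\psi_n$ satisfies $L_{ij}(h_n)=L_{ij}(h)$ for $j\le d_i$, with one exception: if $\pi_i=0$, we prescribe $L_{id_i}(h_n)=(-1)^{d_i}/n$.

The function $h_n$ vanishes on both sides of each $t_i$. By Lemma 2, $\zeta_n=Gh_n$ has there the leading term $\pi_i$ or, in the exceptional case, $|\xi|^{d_i}/n$. In either case,
$$\limsup_{t\to t_i}\frac{(\zeta_n^-)^2}{4\bar z}=\frac{\Theta_i(h)}2.$$

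Fix $n$ and $\kappa'>0$. We apply Lemma 9 with $w=\epsilon h_n$ and $r_i=\epsilon^2(\Theta_i(h)/2+\kappa')$, where $\epsilon\downarrow0$. Since $\zeta_n(t_i)=0$, we have $\psi=O(\epsilon^2)$ and
$$z=\bar z+\epsilon\zeta_n+\epsilon^2\hat z+o(\epsilon^2)\quad\text{in }C[0,T],\qquad\hat z(t_i)=\Theta_i(h)/2+\kappa'.$$
Because $\bar z+\epsilon\zeta_n\ge-\epsilon^2(\zeta_n^-)^2/(4\bar z)$, we get $z\ge0$ on a fixed neighbourhood of the closing times for small $\epsilon$. Elsewhere $\bar z$ has a positive lower bound, so $z\ge0$ on $[0,T]$.

The definitions of $E_n$ and $A$ now show that $(z,u)$ is admissible for small $\epsilon$. Since $\sigma e=0$, (4.6) and (5.5) give
$$\sum_i\nu_i(\Theta_i(h)+2\kappa')+\int_0^TH''[\zeta_n,h_n+\bar v\zeta_n]^2dt\ge2\delta_s\|h_n+\bar v\zeta_n\|_2^2.$$
We let $\kappa'\to0$ and $n\to\infty$. Since $h_n\to h$ in $L^2_\omega$, (5.10) follows.

**(ii)** Let $\delta_s>0$. On $U$, inequality (5.3) holds for small $\varepsilon_0$, by (4.4) and $|H_{uu}|\le C\omega$. We take $\varepsilon_0<\varepsilon/2$ so small that, in addition, Lemma 9 applies for $\|w\|_\infty\le\varepsilon_0$ and $\eta(2\varepsilon_0)\,\omega\le\delta_s/4$ outside $U$.

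We claim that, for almost all $t\notin U$,
$$2\sigma(t)\theta+H_{uu}(t)\theta^2\ge\delta_s\theta^2\qquad\text{if }|\theta|<\varepsilon_0\text{ and }0<\bar u(t)+\theta<\bar z(t). \tag{5.11}$$
This implies (5.3). Indeed, $\sigma\theta=|\sigma||\theta|$, and where $\sigma\ne0$ we can let $|\theta|$ tend to $\min(\varepsilon_0,\bar z)$.

If the claim is false, then (5.11) fails for one rational $\theta\ne0$ on a set $E_0\subset(0,T)\setminus U$ of positive measure. We may assume that $\bar u+\theta$ and $\bar z-\bar u-\theta$ have a positive lower bound on $E_0$. In particular, $E_0$ has positive distance from the closing times.

Fix $\kappa'>0$. We apply Lemma 9 with $w=\theta\chi_E$ and $r_i=\kappa'|E|$, where $E\subset E_0$ and $|E|\downarrow0$. Then $\|\psi\|_\infty\le C|E|$ and $\|\delta z\|_\infty\le C|E|^{1-\alpha}$. By Lemma 2,
$$\delta z(t)\ge|E|\,(\kappa'-C|t-t_i|^\beta)\qquad\text{near }t_i.$$
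Hence $z\ge0$, and $(z,u)$ is admissible for small $|E|$. By Lemma 6(a),
$$\|\delta z\|_\omega^2\le C\|\delta z\|_\infty\int\omega|w+\psi|\,dt=o(|E|).$$
Therefore (5.5) and (4.6) yield
$$\delta_s\theta^2|E|\le\Big(\kappa'\sum_i\nu_i+\frac{\delta_s}2\theta^2+\frac{\delta_s}4\theta^2\Big)|E|+o(|E|).$$
This is impossible for small $\kappa'$. □

**Remark 3** *We do not claim that (SSC) is necessary if some $\nu_i$ vanishes or if $\bar u$ is bang-bang on $(0,t_1)$. For $m=0$, the equivalence of (SSC) and (5.5) needs no additional assumption.*

# 6 An example and the heat equation

**An example.** Let $k$ be any kernel satisfying (A2), and let
$$T=2,\qquad c=\gamma=1,\qquad b=u,\qquad f=u^2/2,\qquad y_0(t)=(t-1)^2-\theta-1,$$
where $0<\theta<\min(1/8,k(2)/16)$. Then $g(t)=(t-1)^2-\theta$. The control $0$ is not admissible, while $\frac18\chi_{(0,1/2)}$ is admissible and has no closing time. The admissible set is convex, bounded and closed in $L^2(0,2)$, so there is a unique minimizer $\bar u$.

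The remaining case of Theorem 2 is excluded by the control just given. Hence (FON) holds. If it held with $\nu=0$, then (4.3) would give $\sigma\ge\bar u$ and thus $\bar u=0$. So the bottleneck closes, and *no bounded multipliers exist*.

Closing requires $g\le0$ and therefore occurs in $(0,2)$. By Theorem 1(c), there is exactly one closing time $t_1$, and $\bar z$ has a leading term $\bar c\,\xi^2$ there. The control $\bar u=\min(\bar z,\max(0,-p))$ is continuous on $[0,t_1)$. It equals $\bar z$ near $t_1$, but not throughout. Thus the assumptions of Theorem 3(b) hold.

To see that the curvature term matters, add
$$-\frac{3\lambda}{2r^3}\,\chi_{(t_1-r,t_1)}(t)\,(z-\bar z(t))^2$$
to $f$. This changes neither (FON) nor (5.3). For $h\in\mathcal C$ and $\zeta=Gh$, Lemma 2 gives
$$\int_0^TH''[\zeta,h+\bar v\zeta]^2dt=\|h+\bar v\zeta\|_2^2-\lambda\,\zeta'(t_1)^2+O(r^\beta)\|h\|_2^2.$$
Let $\lambda_0$ be the infimum of $\|h+\bar v\zeta\|_2^2/\zeta'(t_1)^2$ over all $h\in\mathcal C$ with $\zeta'(t_1)\ne0$. It is positive by Lemma 2 and finite by Lemma 5. Choose $\lambda_0<\lambda<\lambda_0+\nu_1/(2\bar c)$, and then $r$ small. Then (SSC) holds, so $\bar u$ is a strict local minimizer. Nevertheless, *the Hessian of the Lagrangian is negative in a critical direction*.

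**The 1-dimensional heat equation.** As in [12], let $y=\vartheta(\cdot,1)$, where
$$\vartheta_t=\vartheta_{xx}\ \text{ in }(0,T)\times(0,1),\qquad\vartheta(0,\cdot)=\vartheta^0\in C[0,1],$$
$$\vartheta_x(t,0)=0,\qquad\vartheta_x(t,1)=b(t,\vartheta(t,1),u(t)).$$
We assume (A1) with $|b_y|\le L$ in place of $0\le b_y\le L$. Let $c$ and $\gamma>0$ be continuous, with $c(0)+\gamma(0)\vartheta^0(1)>0$. Finally, let $y_*=-c/\gamma$ and $t\mapsto b(t,y_*(t),0)$ be analytic on $[0,T]$.

We add $L\vartheta(t,1)$ to both sides of the last boundary condition. Let $(\lambda_n,v_n)_{n\ge0}$ be the normalized eigenpairs of $-v''$ with $v'(0)=0$ and $v'(1)+Lv(1)=0$. Fourier's method leads to (1.1), with the increasing nonlinearity $b+Ly$ and
$$k(r)=\sum_nv_n(1)^2e^{-\lambda_nr},\qquad y_0(t)=\sum_n(\vartheta^0,v_n)_{L^2(0,1)}\,v_n(1)e^{-\lambda_nt}\quad(t>0).$$
The kernel is completely monotone. Since $\sqrt{\lambda_n}-n\pi\to0$ and $v_n(1)^2\to2$, it satisfies (A2) with $\alpha=1/2$.

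Both $k$ and $y_0$ are holomorphic for $\operatorname{Re}t>0$, and $|k(t)|\le k(\operatorname{Re}t)$. Moreover, $y_0(0+)=\vartheta^0(1)$. If $\varphi$ is analytic on $[0,T]$, the formula
$$(K\varphi)(t)=t\int_0^1k(ts)\,\varphi(t-ts)\,ds$$
shows that $K\varphi$ is analytic on $(0,T]$. Hence $g$ is analytic there, and (A3) follows from Remark 1.

Theorems 1–3 therefore apply. In particular, the boundary temperature can reach the level $-c/\gamma$ only a bounded number of times, whatever admissible control is used.
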